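# Conductance Fluctuations of Hyperbolic Cavities Beyond the Ehrenfest Time: A Trace Formula Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the interference correction to the conductance of a family of ballistic chaotic cavities from the wave equation, with no ansatz for the $S$ matrix. The cavities are random covers of a hyperbolic surface, with funnels as leads and random Aharonov–Bohm fluxes. The degree of the cover tends to infinity first. The dwell time $\tau_D$ then diverges, along base surfaces with a spectral gap, narrow leads and no short paths, while the Ehrenfest time satisfies $\tau_E\gg\log\tau_D$ and $\tau_E/\tau_D\to x<\infty$. For two equal leads we prove that the energy-averaged weak-localization correction tends to $-\delta_{1\beta}e^{-x}/4$. At most energies the fluctuations become Gaussian, with variance $[1+\alpha(x)]/8\beta$. The explicit function $\alpha$ vanishes only at $x=0$ and tends to $1$ as $x\to\infty$. The circular-ensemble values therefore hold exactly when $x=0$, and in these cavities the variance depends on the Ehrenfest time. The tool is a Selberg-type trace formula for the Landauer conductance.

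---

Interference shifts the conductance of a coherent conductor from its classical value by about one conductance quantum. For a chaotic ballistic cavity, Baranger and Mello [1], and independently Jalabert, Pichard and Beenakker [2], calculated this shift by postulating that the $S$ matrix follows a circular ensemble. For two equal leads with many modes they found mean $-\delta_{1\beta}/4$ and variance $1/8\beta$, where $\beta=1$ with time-reversal symmetry and $\beta=2$ without it.

Whether the wave equation produces these numbers is a separate question. Semiclassical theory recovers them when the Ehrenfest time $\tau_E$ is short compared with the dwell time $\tau_D$ [3]. Otherwise it predicts that weak localization is reduced by $e^{-\tau_E/\tau_D}$ [4]. Simulations showed no such reduction of the variance [5], and Brouwer and Rahav [6] explained this by trajectories that wind around periodic orbits. Kuipers and Sieber [7], neglecting $\tau_E/\tau_D$, found no periodic-orbit terms in the conductance at leading order. These calculations select classes of trajectories and do not bound the rest.

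Rigorous work on hyperbolic surfaces has treated other quantities: Eisenstein series of very open surfaces [8], and smoothed level statistics of closed surfaces whose genus is sent to infinity first [9]. From the latter we borrow the order of limits and the use of Poisson statistics for closed geodesics. We know of no previous proof of the two transport constants for a chaotic classical flow. Here we obtain them for a family of such flows, together with their dependence on $\tau_E/\tau_D$. The variance contains a term that is absent from Ref. [6].

Our cavity is an orientable convex co-compact hyperbolic surface $Y=\Gamma\backslash\mathbb H$. It consists of a compact *core* and of funnels, each attached along a closed geodesic, its *neck*. Each funnel is assigned to one of $Q$ reservoirs, its *colour*. Fluxes are described by a unitary character $\chi$ of $\Gamma$. At energy $\frac14+k^2$, let $t_{ab}$ be the block of the unitary $S$ matrix between colours $a\ne b$. For real weights $f,h$ with disjoint supports we study
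$$T=\sum_{a,b}f_ah_b\,\mathrm{Tr}\{t_{ab}t_{ab}^\dagger\}.$$
For $Q=2$, $f=(1,0)$, $h=(0,1)$, this is the dimensionless Landauer conductance.

Call the lifts of the necks to $\mathbb H$ *lines*. Each line cuts off an *interval* of $\partial\mathbb H$. The complement of the union $\Omega$ of the intervals has dimension $\delta<1$, and $f,h$ define $\Gamma$-invariant functions on $\Omega$. It is known [10] that $t_{ab}$ is the value at $s=\frac12+ik$ of the meromorphic continuation, from $\mathrm{Re}\,s>\delta$, of the kernel
$$C(s)\sum_{g\in\Gamma}\chi(g)\frac{|g'(y')|^s}{|y-gy'|^{2s}},\qquad |C(\tfrac12+ik)|^2=\kappa:=\frac{k\tanh\pi k}{\pi}.\tag{1}$$
The classical conductance is the corresponding flux of geodesics,
$$T_{\rm cl}=\kappa\iint_{\Gamma\backslash(\Omega\times\Omega)}\frac{f(y)h(y')}{(y-y')^2}\,dy\,dy' .$$

Let $p$ be a primitive closed geodesic of length $P$. Lift it to the imaginary axis and write boundary points as $\sigma e^u$, where $\sigma=\pm$ is the *side*. For $j\ge1$ put $\ell=jP$ and define
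$$R_\pm(w)=\sum_\sigma\int_0^Pf(\sigma e^u)\,h(\pm\sigma e^{u-w})\,du,$$
$$\phi_+(w)=|2\sinh\tfrac w2|^{-1-2ik},\qquad\phi_-(w)=(2\cosh\tfrac w2)^{-1-2ik},$$
$$\Phi_\pm(w)=\kappa\,\overline{\phi_\pm(w)}\,\phi_\pm(w-\ell),\qquad c_{p,j}=\int_{\mathbb R}(R_+\Phi_++R_-\Phi_-)\,dw.\tag{2}$$

**Theorem 1.** *The integrals (2) converge absolutely. If $\delta<\frac12$, then*
$$T-T_{\rm cl}=\sum_p\sum_{j\ge1}2\,\mathrm{Re}\,[\chi(p)^jc_{p,j}],\tag{3}$$
*where $p$ runs over the unoriented primitive closed geodesics.*

Long dwell times require $\delta$ near $1$, and there we use an ensemble. Fix a non-elementary convex co-compact base surface $X$. It is obtained from a Schottky polygon by pairing $2q$ disjoint sides, between which lie $2q$ arcs at infinity [10].

Take $n$ copies of each of the $Q^{2q}$ colourings of these arcs, and call the copies *tiles*. Glue the tiles according to the side pairings of $X$, uniformly at random subject to matching colours. The result is a cover $Y_n$ of $X$ whose funnels are monochromatic, with the same total neck length for each colour. Give each glued side an independent uniform phase, in $\{\pm1\}$ for $\beta=1$ and in $U(1)$ for $\beta=2$.

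**Theorem 2.** *Fix $X$ and $k>0$. As $n\to\infty$, $T-T_{\rm cl}$ converges in law to the following $L^2$-convergent random version $\Xi_k$ of the series (3). Each unoriented primitive closed geodesic of $X$ has a Poisson number of $r$-fold lifts $p$, with mean $1/r$, or $Q/r$ if it is a neck. Each lift has a uniform phase $\chi(p)$, and its intervals, modulo the period, have uniform colours. All these variables are independent.*

Now let $X$ run through a sequence of surfaces with core area $A\to\infty$ and total neck length $W$. For a fixed $c_0\in(0,\frac14)$ we assume:

- **(H1)** The Laplacian of $X$ has at most one eigenvalue below $c_0$.
- **(H2)** $W\le c_0^{-1}\log A$. Every closed geodesic, and every geodesic arc crossing the core from neck to neck, has length at least $c_0\log A$.

Hypothesis (H2) does the work of the stoppers in Ref. [1]. A test function equal to $1$ on the core shows that there is a lowest eigenvalue $\gamma(1-\gamma)$ with $\gamma=O(W/A)$. We shall see that $1/\gamma$ is asymptotic to the classical dwell time $\tau_D=\pi A/W$.

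Take $k=K\xi$, where $\xi$ has a fixed smooth density supported in $[1,2]$. Write $\langle\cdot\rangle$ for this energy average and $\mathbb E$ for the ensemble average. The Lyapunov exponent is $1$, so the Ehrenfest time is $\tau=\log K$. For a uniformly chosen colour put $v=\mathrm{var}(f)\,\mathrm{var}(h)$ and $\rho=\mathrm{cov}(f,h)$.

**Theorem 3.** *Assume (H1), (H2), $\tau/\log A\to\infty$ and $\gamma\tau\to x\in[0,\infty)$. Then*
$$\langle\mathbb E\,\Xi_k\rangle\to\delta_{1\beta}\,\rho\,e^{-x}.\tag{4}$$
*In probability with respect to $k$,*
$$\mathrm{var}\,\Xi_k\to v+\delta_{1\beta}\rho^2+\frac2\beta\rho^2\alpha(x),\qquad \alpha(x)=2\int_0^xe^{-2(x-a)}\sum_{i\ge1}\frac a{i^2}e^{-a/i}\,da,\tag{5}$$
*and the law of $\Xi_k-\mathbb E\,\Xi_k$ tends to the centred Gaussian with this variance.*

Four comments are in order.

(1) For two equal leads, $v=\frac1{16}$ and $\rho=-\frac14$. The mean is then $-\delta_{1\beta}e^{-x}/4$ and the variance is $[1+\alpha(x)]/8\beta$. *At $x=0$ these are the values of Ref. [1].*

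(2) We have $\alpha(x)>0$ for $x>0$, $\alpha(x)\sim\pi^2x^2/6$ as $x\to0$, and $\alpha(x)\to1$ as $x\to\infty$. *At large $x$ the two-lead variance approaches twice the circular-ensemble value.* The cancellation found in Ref. [6] does occur, in Eq. (16) below. The extra term, Eq. (17), comes from trajectories that enter and leave through translates of one interval. In constant curvature their phases add coherently over all such intervals.

(3) For a four-terminal combination such as $f=(1,-1,0,0)$, $h=(0,0,1,-1)$, we have $\rho=0$. Its variance is independent of $x$.

(4) The hypotheses can be met. Congruence covers of a compact arithmetic surface have a uniform spectral gap and systole $\ell_*\asymp\log A$ [11]. An essential arc from a shortest geodesic to itself has length at least $\ell_*/2$, so that geodesic has a collar of width $\ell_*/4$. The gap then prevents it from separating. Cutting along it and attaching two funnels gives (H2). A partition of unity with gradient $O(1/\ell_*)$ splits the new surface into a piece of the closed surface and pieces of hyperbolic cylinders, whose spectrum starts at $\frac14$. This gives (H1).

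We begin the proofs with the trace formula.

*Proof of Theorem 1.* There are $O(e^{\delta t})$ lines within distance $t$ of a point above the core [10]. A line at distance $d$ from the axis cuts off an interval $I$ of length $|I|=2\log\coth(d/2)$ in the coordinate $u$. Hence, over one period, $\sum_I\min(|I|,\eta)\le CP\eta^{1-\delta}$, and $R_\pm$ are Hölder continuous. Since $fh=0$, the function $R_+$ vanishes at $0$ and $\ell$. Therefore
$$\int\big(|R_+\Phi_+|+|R_-\Phi_-|\big)\,dw\le C\ell^2e^{-\ell/2}.\tag{6}$$
This also holds with $|f|,|h|$ in place of $f,h$. The constant depends on $k$ but is uniform over the covers of a fixed surface.

For $\delta<\frac12$ the series (1) converges absolutely at $s=\frac12+ik$. Expand its square modulus as a sum over $g_1,g_2$, substitute $g_1y'$ for $y'$, and put $g=g_2g_1^{-1}$. Then unfold each conjugacy class. With $Z(g)$ the centralizer, this gives
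$$T=\kappa\sum_{[g]}\chi(g)\iint_{Z(g)\backslash(\Omega\times\Omega)}\frac{f(y)h(y')\,|g'(y')|^s}{|y-y'|^{2\bar s}\,|y-gy'|^{2s}}\,dy\,dy'.$$
The identity contributes $T_{\rm cl}$. For $gy'=e^\ell y'$, logarithmic coordinates turn the term into $\chi(g)$ times (2). The class of $g^{-1}$ gives the complex conjugate. ∎

For $\delta\ge\frac12$ the fluxes supply the cancellation that is needed. The following count adapts the trace method for random and signed graphs [12]. Until Theorem 2 is proved, constants may depend on $X$, $Q$ and $k$.

Let $\mathcal G$ be the graph whose vertices are the tiles and whose edges are the glued sides, labelled by generators. Consider a possible labelled subgraph $\mathcal H$ with at most two components, $n_v$ vertices and $n_e=O(\log n)$ edges. Put $b=n_e-n_v$.

Gluing tiles along $\mathcal H$ joins their arcs into $2qn_v-2n_e$ open chains and $n_c\le b+4$ closed chains. Each chain has one colour. Each colouring has $(1+o(1))n^{n_v}$ placements, and each placement is present with probability $(1+o(1))(nQ^{2q-2})^{-n_e}$. The expected number of embeddings of $\mathcal H$ is therefore
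$$(1+o(1))\,(nQ^{2q})^{-b}Q^{n_c}.\tag{7}$$
There are at most $C^r$ connected labelled graphs with $r$ edges. So for small $c>0$ the following event $\mathcal E$ has probability tending to $1$: no connected subgraph with at most $r_0=c\log n$ edges has two independent cycles.

For a reduced word $\mathbf w$, let $D(\mathbf w)$ be the distance by which it moves a base point. For Schottky groups, $D$ is comparable to word length and is additive up to $O(1)$ on reduced products. On cyclically reduced words it equals the translation length up to $O(1)$. For $s_0>\delta/2$, the sum $\sum_{|\mathbf w|=m}e^{-2s_0D(\mathbf w)}$ decays exponentially in $m$ [10].

Call two non-backtracking walks of length $m$ *matched* if together they cross each edge they use at least twice. Give them the weight $e^{-s_0[D(\mathbf w)+D(\mathbf w')]}$.

**Lemma 1.** *For each $s_0>\delta/2$ there is $\vartheta<1$ with the following property. For any fixed $C_1$ and all $m\le C_1\log n$, the expected total weight on $\mathcal E$ is $O(n\vartheta^m)$ for matched walks with a common origin, and $O(\vartheta^m)$ for matched closed walks.*

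*Proof.* Let $\mathcal H$ be the union of the walks. Then $b\ge-1$ in the first case and $b\ge0$ in the second.

First we count unlabelled shapes. At most $b+2$ steps use a new edge to reach an old vertex. A run along old edges can start only after such a step, or at the start of the second walk. On $\mathcal E$, a run of given length at most $r_0/3$ is determined by its endpoints up to two choices. Since $m/r_0$ is bounded, there are at most $(Cm)^{C(b+2)}$ shapes.

Next cut $\mathcal H$ at its branch points and at the ends of the walks. This produces $O(b+2)$ paths, each traversed completely at least twice. Selecting two traversals of each path gives
$$D(\mathbf w)+D(\mathbf w')\ge2\sum_{\rm paths}D(\text{path})+c(m-n_e)-C(b+2).$$
The sum of the weights over all labellings of one shape is thus at most $C^{b+2}\vartheta_1^m$ with $\vartheta_1<1$. Multiply by (7) and sum over shapes and over $b$. ∎

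*Proof of Theorem 2.* Let $\mathcal L_s$ be the Schottky transfer operator on Bergman spaces [10], twisted by the cover and the phases. Its $m$th power is a sum of blocks indexed by non-backtracking walks. Each block is the phase of the walk times an operator of Hilbert–Schmidt norm $O(e^{-\mathrm{Re}(s)D(\mathbf w)})$, locally uniformly in $s$. Splitting off the first letter and the last two shows that words of length $m\ge3$ contribute at most $Cn\|\mathcal L_s^{m-3}\|$ to the Hilbert–Schmidt norm of (1).

Only matched walks survive in the phase average of $\|\mathcal L_s^m\|_{HS}^2$. Apply Lemma 1 with $\delta/2<s_0<\frac12$, and use subharmonicity in $s$. For a suitable $m_0=O(\log n)$, with probability tending to $1$,
$$\|\mathcal L_s^{m_0}\|\le n^{-1/4}\quad\text{on a neighbourhood of }[\tfrac12+ik,\,2+ik].$$
On this event the series (1), grouped by word length, converges there and so equals its continuation. Truncating it at length $m_1=C_2\log n$, with $C_2$ large, changes $T$ by $o(1)$.

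Unfold the truncated series as in Theorem 1. The identity class gives $T_{\rm cl}+o(1)$. The other coefficients are independent of the phases, obey (6), and vanish beyond cyclic word length $2m_1$. By Lemma 1 with $s_0=\frac12$, the classes of length $m$ have total second moment $O(m^4\vartheta^m)$ on $\mathcal E$. It therefore suffices to treat bounded $m$.

For bounded $m$ the truncated coefficients tend to (2). By dominated convergence, (2) is uniformly approximated by a function of finitely many colours. On $\mathcal E$, closed walks of bounded length are powers of embedded cycles with disjoint unicyclic neighbourhoods.

The computation of (7), applied to disjoint unions of such coloured neighbourhoods, gives all joint factorial moments of their numbers, as in Ref. [13]. For each neighbourhood $b=0$, and $n_c=0$ unless the cycle covers a neck, when $n_c=1$. An $r$-fold lift has $r$ symmetries, and all colourings of the chains are equally likely. These are the moments of the stated Poisson process.

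Finally, (6) and $\delta<1$ make the second moments of the jumps summable. Their means are also summable, since only even $j$ contribute. ∎

Theorem 3 requires information about the classical geometry. From now on, constants in $\lesssim$ are uniform along the sequence, and $c\in(0,\frac12)$ may decrease from line to line. Put $t_0=C_0\log A$ with $C_0$ large. Sums over $g$ run over the *oriented* primitive closed geodesics of $X$, with length $\ell_g$ and arclength parametrization $g(u)$. We write $g\sim L$ when $L\le\ell_g<L+1$.

For a line $\Lambda$ set
$$\omega_z(\Lambda)=\tfrac2\pi\arctan e^{-d(z,\Lambda)},\qquad\mu_z=\sum_\Lambda\omega_z(\Lambda)\,\delta_{d(z,\Lambda)}.$$
For $z$ above the core, $\omega_z(\Lambda)$ is the visual measure of the interval of $\Lambda$, so $\mu_z$ is a probability measure. Let $\zeta_\Lambda$ be the direction of $\Lambda$ seen from $z$.

**Lemma 2.** *(i) $\gamma\sim W/\pi A$. On the core, $\mu_z[y,y+1]\lesssim\gamma e^{-\gamma y}+e^{-cy}$.*

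*(ii) Let $z$ lie in the core at a distance tending to infinity from the necks. Let $t\ge t_0$ with $\gamma t$ bounded. Then*
$$\frac{e^{\gamma t}}\gamma\sum_\Lambda\omega_z(\Lambda)\,\delta_{(\zeta_\Lambda,\;d(z,\Lambda)-t)}$$
*tends vaguely to the product of the uniform probability on the circle and Lebesgue measure.*

*(iii) Let $F\ge0$ be supported in the core, and let $F^*(z)$ be its supremum on the unit ball about $z$. For fixed $m$ and $0=s_1\le\dots\le s_{m+1}=L$,*
$$\sum_{g\sim L}e^{-\ell_g}\int_0^{\ell_g}\prod_{i=1}^mF(g(u+s_i))\,du\lesssim\|F^*\|_1^m\,e^{-\gamma L}\prod_{i=1}^m\Big(\frac1A+e^{-c(s_{i+1}-s_i)}\Big).$$
*In particular, $\sum_{g\sim L}\ell_ge^{-\ell_g}\lesssim e^{-\gamma L}+Ae^{-cL}$.*

*(iv) For $\varphi\in C_c^\infty(0,\infty)$, $\ \sum_g\gamma\ell_ge^{-\ell_g}\varphi(\gamma\ell_g)\to\int e^{-y}\varphi(y)\,dy$.*

*Proof.* Let $\psi>0$ be the normalized ground state. For $\varphi\in C_c^\infty(\mathbb R)$ and large $t$, periodize the radial kernel $e^{-d}\varphi(d-t)$ over the group of $X$. The result is
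$$\pi e^{-\gamma t}\Big(\int\varphi+o(1)\Big)\psi(z)\psi(z')+O(e^{-ct}).\tag{8}$$
Indeed, the spherical function of the ground state is $e^{-\gamma d}(1+o(1))$. By (H1), the Selberg transform at any other spectral value $E$ is $O(e^{-ct}(1+E)^{-2})$. The kernel of $(1+\Delta)^{-2}$ is bounded because the injectivity radius is large.

Integrate (8) over $z'$ on the necks. Along a line, $\cosh d(z,z')=\cosh d(z,\Lambda)\cosh a$, where $a$ is arclength. Let $\Pi$ be the law of $\log\cosh a$ under $da/(\pi\cosh a)$. The $O(e^{t/2})$ lines nearer than $t/2$ contribute $O(e^{-t})$ each, so
$$\int\varphi(y-t)\,d(\mu_z*\Pi)(y)=\gamma e^{-\gamma t}U(z)\Big(\int\varphi+o(1)\Big)+O(We^{-ct}),\qquad U=\frac{2\psi}{\pi\gamma}\int_{\rm necks}\psi.\tag{9}$$

(i) Put $t_1=\frac14c_0\log A$. By (H2), at most one line is nearer to $z$ than $2t_1$. Integrating (9) over $t\ge t_1$ therefore gives, uniformly on the core,
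$$U(z)=1-\tfrac2\pi\arctan e^{-d(z,\rm necks)}+o(1).$$
The funnels have Neumann spectrum in $[\frac14,\infty)$, so they carry $O(\gamma)$ of the mass of $\psi^2$. Hence $\psi\sim A^{-1/2}U$. Since $U\to\frac12$ on the necks, the definition of $U$ yields $\gamma\sim W/\pi A$. The bound on $\mu_z$ follows from (9) for $y\ge t_1$. For $y<t_1$ only one line is involved.

(ii) By (i), the measures have translation-bounded subsequential limits $\mathfrak m$. Apply (9) at a point $z'$ at bounded distance from $z$, so that $U(z')\to1$. Let $\mathcal P$ be the Poisson kernel of the disc centred at $z$. In the limit, moving to $z'$ multiplies $\omega$ by $\mathcal P(z',\zeta)$ and shifts $d$ by $-\log\mathcal P(z',\zeta)$. The tail $O(e^{-y})$ of $\Pi$, together with (i), allows passage to the limit:
$$\iint\mathcal P(z',\zeta)\,\varphi\big(y+y'-\log\mathcal P(z',\zeta)\big)\,d\Pi(y')\,d\mathfrak m(\zeta,y)=\int\varphi .$$
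The product measure satisfies the same identities. The $l$th angular Fourier mode of the difference is thus annihilated by convolution with a family of integrable functions. Up to reflection, their Fourier transforms are
$$\hat\varphi(\omega)\,\frac{\Gamma(\frac{1+i\omega}2)}{\sqrt\pi\,\Gamma(1+\frac{i\omega}2)}\int\mathcal P(z',\zeta)^{1+i\omega}e^{il\zeta}\,\frac{d\zeta}{2\pi}.$$
For small $z'>0$ the last integral is asymptotic to $z'^{|l|}(1+i\omega)_{|l|}/|l|!\ne0$. The transforms have no common zero, so Wiener's Tauberian theorem forces the mode to vanish.

(iii) Let $B_t(z,z')$ be $e^{-t}$ times the number of lifts of $z'$ within distance $t$ of $z$. By (8) and Harnack's inequality, $B_t\lesssim e^{-\gamma t}/A+e^{-ct}$ near the core. Choose points $z_i$ within $\frac12$ of $g(u+s_i)$. The closed chain through them determines $g$, and determines $u$ up to $O(1)$. The left side is therefore at most a constant times
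$$\int_{X^m}\prod_iF^*(z_i)\,B_{s_{i+1}-s_i+2}(z_i,z_{i+1})\,dz_i,\qquad z_{m+1}=z_1 .$$

(iv) Periodize $\gamma e^{-d}\varphi(\gamma d)$ and integrate its diagonal over the $(\log A)$-neighbourhood of the core. As in (8), the result tends to $\pi\int e^{-y}\varphi$. Now unfold. At distance $a$ from an axis of translation length $\ell$, the displacement is $\ell+2\log\cosh a+O(e^{-\ell})$. A primitive class thus contributes $\gamma\ell e^{-\ell}(\pi\varphi(\gamma\ell)+o(1))$. By (iii), the errors and the non-primitive classes sum to $o(1)$. ∎

We next write $c_{p,j}$ as a quadratic form in the colours. Let $p$ be an $r$-fold lift of $g$, so that $P=r\ell_g$ and $\ell=jP$. Put
$$\theta_+=\log\Big|\frac{\sinh(w/2)}{\sinh((w-\ell)/2)}\Big|,\qquad\theta_-=\log\frac{\cosh(w/2)}{\cosh((w-\ell)/2)},\qquad\nu_\pm=2k\theta_\pm' .$$
Differentiation gives
$$\Phi_\pm=\lambda|\nu_\pm|e^{2ik\theta_\pm}=H_\pm',\qquad H_\pm=-i\lambda\,\mathrm{sgn}(\nu_\pm)\,e^{2ik\theta_\pm},\qquad\lambda=\frac{\tanh\pi k}{4\pi\sinh(\ell/2)}\sim\frac{e^{-\ell/2}}{2\pi}.$$
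Set $t(w)=\tau-\mathrm{dist}(w,[0,\ell])$. Then $|\nu_\pm|\asymp e^{t(w)}$ and $|\nu_\pm'|\lesssim|\nu_\pm|$, with one exception. At distance $\eta<1$ from $\{0,\ell\}$ we have $|\nu_+|\asymp K/\eta$ and $|\nu_+'|\lesssim|\nu_+|/\eta$.

The distributional derivative $H_\pm'$ acts continuously on bounded Hölder functions. It agrees with integration against $\Phi_\pm$ on functions vanishing at the singular points. Moreover $H_+$ and $H_-$ have opposite limits at each end of the line. Adding one constant to both $R_+$ and $R_-$ therefore leaves $c_{p,j}$ unchanged, and we may replace $f,h$ by their centred versions.

Call an interval *short* if $|I|\le1$. Cut the other intervals, periodically, into *pieces* of length between $\frac12$ and $1$. Short intervals and pieces are *cells*, and $t_I=-\log|I|$. Then
$$c_{p,j}=\sum_{(I,J)}f_Ih_JM(I,J),\qquad M(I,J)=\int_I\!\int_JH_\pm'(u-u')\,du'\,du.\tag{10}$$
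Pairs are counted modulo simultaneous translation by $P$, and the sign is $+$ when the cells are on the same side. The sum is the limit over finite sets of cells modulo $P$, because the corresponding $R_\pm$ converge in a Hölder norm. We write $w$ for the difference of the midpoints of $I$ and $J$.

Suppose that $|I|$ and $|J|$ are at most the local scale of variation of $\nu$, which is $1$ or $\eta$. Then
$$|M|\lesssim\lambda|\nu|\min(|I|,|\nu|^{-1})\min(|J|,|\nu|^{-1}).$$
To see this, perform the integral over $I$. The result is $H$ times an amplitude whose size and total variation on $J$ are $O(\min(1,|\nu||I|))$. Partial integrals of $H$ are $O(\lambda\min(|J|,|\nu|^{-1}))$, by integration by parts. Equivalently,
$$|M|^2\lesssim\lambda^2b(I)b(J),\qquad b(I)=|I|\,e^{-|t_I-\log|\nu||}.\tag{11}$$

To sum such bounds, define on the core
$$F_t(z)=\int e^{-|t-y|/2}d\mu_z(y),\qquad F=\int_{-\infty}^{t_0}F_t\,dt,\qquad Z=\int_0^PF(g(u))\,du .$$
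The cells within $O(1)$ of $u$ satisfy $\sum|I|e^{-|t_I-t|/2}\lesssim F_t(g(u))$. By Lemma 2(i),
$$F_t\lesssim\gamma\quad(t\ge t_0),\qquad F_t\lesssim e^{\min(t,0)/2}F\quad(t\le t_0).\tag{12}$$
Also $F\lesssim1$, unfolding gives $\|F^*\|_1\lesssim Wt_0$, and there are $O(Z)$ pieces per period.

Divide the pairs into four classes:

- *singular* pairs, on the same side with $w$ within $3$ of $\{0,\ell\}$;
- *slow* pairs, with $t(w)<t_0$;
- the remaining pairs that contain a piece;
- the remaining pairs of short intervals, called *main* pairs.

**Lemma 3.** *There are numbers $\epsilon_g\ge0$ with $\sum_g\epsilon_g\to0$ such that the following holds. The contribution $c'$ of the first three classes to (10) satisfies $\langle\mathbb E|c'|^2\rangle\le(rj)^Ce^{-(rj-1)\ell_g}\epsilon_g$. The main contribution satisfies the same bound with $\epsilon_g$ replaced by $Ce^{-\ell_g}\gamma\ell_g(1+\gamma\ell_g)$.*

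*Proof.* For cells $I,J$ modulo $P$, let $M[I,J]$ be the sum of $M$ over the relative translates in a given class. Independence of the colours of short intervals, and Cauchy–Schwarz over the pieces, bound the second moment of that class by a constant times
$$\Big|\sum_{I\ \rm short}M[I,I]\Big|^2+\sum_{I,J\ \rm short}|M[I,J]|^2+(1+Z)^2\sum_{I\text{ or }J\text{ a piece}}|M[I,J]|^2.\tag{13}$$
For non-singular pairs, apply Cauchy–Schwarz over translates with weights $e^{-|t(w)-t_I|/2}$, whose sum is $O(j)$. With (11) this gives
$$\sum|M[I,J]|^2\lesssim j\lambda^2\int dw\int_0^PF_{t(w)}(g(u))\,F_{t(w)}(g(u-w))\,du,\tag{14}$$
where $w$ ranges over the class. By Lemma 2(iii), $\sum_g\ell_g^4e^{-\ell_g}\lesssim A^4$. Any bound $O(\lambda^2\ell^4e^{-t_0})$ can therefore be absorbed in $\epsilon_g$, and we call it negligible.

*Singular pairs.* By symmetry take $w$ near $0$ and $|I|\le|J|$, with a gap $\eta$ between the cells. Since $|\int_0^aH_+|\lesssim\lambda|a|/K$,
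$$|M(I,I)|\lesssim\lambda|I|/K,\qquad|M(I,J)|\lesssim\lambda\min\big(|I|,(\eta+|J|)/K\big).\tag{15}$$
If $\eta\le8|J|$, which includes every pair containing a piece, then $|M|^2\lesssim\lambda^2|I||J|/K$. These terms and the diagonal sum are negligible. Otherwise (11) applies with $|\nu|\asymp K/\eta$. The pairs with $\eta\asymp2^{-i}$ contribute $O(\lambda^2\gamma P\min(\gamma,2^{-i}))$. The total is $O(\lambda^2\gamma^2P\log A)$, and $\sum_ge^{-\ell_g}\gamma^2\ell_g\log A\to0$.

*Remaining pairs containing a piece.* A piece has $b\lesssim e^{-t(w)}\le e^{-t_0}$, so these are negligible.

*Slow pairs.* It suffices to treat $r=j=1$, since the bounds below, divided by $\lambda^2$, grow at most polynomially in $r,j$. By (12) and (14), the last two terms of (13) are at most a constant times
$$\lambda^2(1+Z)^2\int_{-\infty}^{t_0}e^{\min(t,0)}\int_0^{\ell_g}F(g(u))\,F(g(u+\tau-t))\,du\,dt .$$
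The diagonal sum is at most a constant times $\lambda Z\sum_ie^{\min(\tau-i\ell_g,0)/2}$, summed over $i$ with $\tau-i\ell_g<t_0$.

Call an integer $L$ *resonant* if $L\le\gamma^{-1/2}$, or if $\mathrm{dist}(\tau,\ell\mathbb Z)\le3t_0$ for some $\ell\in[L,L+1]$. In the second case, when $L>\gamma^{-1/2}$, only $O(\gamma^{-1/2})$ multiples can occur. So there are $O(\gamma^{-1/2}t_0)$ resonant integers.

We apply Lemma 2(iii) with at most four points. Each extra factor $Z$ inserts a point whose position is integrated. After decreasing $c$, this costs a factor $(1+\gamma L)\log^CA$.

For resonant $L$, bound (13) by $C\lambda^2t_0Z(1+Z)^2$. The sum over $g\sim L$ is $O((A^{-1}+e^{-cL})\log^CA)$. Its sum over resonant $L\ge c_0\log A-1$ tends to zero.

For other $L$, the diagonal sum and the range $t<-t_0$ are negligible. For $|t|\le t_0$ and $g\sim L$, the offset $\tau-t$ modulo $\ell_g$ lies in a fixed interval of length $O(\gamma^{-1/2})$. It stays at least $2t_0$ away from $0$ and $\ell_g$, so Lemma 2(iii) gives two factors $1/A$. The total is at most
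$$C\sum_L\gamma^{-1/2}A^{-2}e^{-\gamma L}(1+\gamma L)^2\log^CA\to0 .$$

*Main pairs.* By (12), the right side of (14) is $O(j\lambda^2\gamma^2P(\ell+\tau))$, as required. The diagonal sum is $\sum_mD_m$, where $D_m$ collects the main pairs $(I,I-mP)$. By (11), $|D_m|\lesssim\lambda\gamma P$. There are fewer than $j$ terms with $0<m<j$, and at most $2\tau/P$ others.

The latter terms are almost orthogonal in $k$. Let $w,w'$ belong to different $m$ on the same side of $[0,\ell]$, with $t(w)>t(w')$. Then $K|\theta_+(w)-\theta_+(w')|\gtrsim e^{t(w)}$. Three integrations by parts in $\xi$ give $|\langle\Phi_+(w)\overline{\Phi_+(w')}\rangle|\lesssim\lambda^2e^{-t_0}$. These terms therefore have total mean square $O(\lambda^2\gamma^2P\tau+\lambda^2\tau^2e^{-t_0})=O(\lambda^2\gamma P)$. ∎

*Proof of Theorem 3.* The variance of a Poisson sum is the sum of the second moments of its jumps, weighted by their intensities. By Lemmas 2(iii) and 3, we may keep only $r=j=1$, only the main pairs, and only the geodesics with $y=\gamma\ell\in[\varepsilon,1/\varepsilon]$. The omitted part has energy-averaged variance $O(\varepsilon)+o(1)$. We let $\varepsilon\to0$ at the end.

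The mean of the main contribution is $\rho\sum_mD_m$. In its centred part, fix a large $B$ and discard the pairs with $|t_I-t(w)|>B$ or $|t_J-t(w)|>B$. Discard also the pairs with $w$ within $2B+4$ of $\frac\ell2\mathbb Z$. By the exponential weights in (14) and Lemma 2(i), the discarded terms have variance $e^{-\ell}(o_B(1)+o(1))$, where $o_B(1)\to0$ as $B\to\infty$.

Each pair of cells modulo $\ell$ now has at most one surviving translate, and diagonal pairs have none. Also $M[J,I]=\overline{M[I,J]}$, because $\Phi(\ell-w)=\overline{\Phi(w)}$. The surviving form $c^\circ$ therefore satisfies
$$\mathbb E|c^\circ|^2=v\sum|M|^2+\rho^2\sum M^2,\qquad\mathbb E(c^\circ)^2=v\sum M^2+\rho^2\sum|M|^2 .$$
On a surviving pair the phase may be linearized. With $\varpi(a)=4\sin^2(a/2)/a$,
$$M^2=\lambda^2|I||J|\,e^{4ik\theta(w)}\big[\varpi(|\nu||I|)\,\varpi(|\nu||J|)+o(1)\big].$$

By Lemma 2(iii), outside a set of geodesics of vanishing weight $\sum e^{-\ell_g}$, only a fraction $o(1)$ of $g$ lies within $\frac12\log A$ of a neck. The uniform bound (12) lets us ignore these exceptions.

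Elsewhere Lemma 2(ii) applies. In the present coordinates it says that, on each side, $\sum|I|\delta_{(u_I,t_I)}$ is locally asymptotic to $\gamma e^{-\gamma t}du\,dt$, where $u_I$ is the midpoint. Since $\int_0^\infty\varpi(a)\,da/a=\pi$, and there are four choices of sides,
$$\sum|M|^2\simeq4\lambda^2\ell\int_{t(w)\ge t_0}\big(\pi\gamma e^{-\gamma t(w)}\big)^2dw\simeq e^{-\ell}y\big[ye^{-2x}+1-e^{-2x}\big],$$
with errors $e^{-\ell}(o_B(1)+o(1))$. By Lemma 2(iv), up to $o_B(1)$ and $O(\varepsilon)$,
$$\sum_g\sum|M|^2\to e^{-2x}+(1-e^{-2x})=1.\tag{16}$$

The same equidistribution gives $D_m=2\pi\lambda\gamma P\,[e^{-\gamma t(mP)}e^{2ik\theta_+(mP)}+o(1)]$. The terms $m=i+1$ and $m=-i$ are conjugate. Writing $\theta_i=\theta_+((i+1)\ell)$, and excluding lengths with $x/y$ near an integer, whose weight is arbitrarily small, we find
$$\sum_mD_m=2ye^{-\ell/2}\Big[\sum_{1\le i<x/y}e^{-(x-iy)}\cos2k\theta_i+o(1)\Big].\tag{17}$$

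It remains to remove the oscillating terms. Consider a sum $\sum_la_l(\xi)e^{i\omega_l\xi}$ with $\sum\|a_l\|_{C^1}=O(1)$. Suppose that the part of this total with $\omega_l$ in any unit interval tends to zero, uniformly. Then the sum tends to zero in $L^2[1,2]$, since each cross term is $O(\|a_l\|_{C^1}\|a_{l'}\|_{C^1}/(1+|\omega_l-\omega_{l'}|))$. This applies in two cases.

- In $\sum_g\sum M^2$, we have $\theta=w-\ell/2+O(1)$ inside $[0,\ell]$ and $\theta=\pm\ell/2+O(1)$ outside. Confining the frequency confines $w$ or $\ell$ to a bounded interval, which has weight $O(\gamma)$.
- In the square of (17), the nonzero frequencies are $2K(\theta_i+\theta_{i'})=2K(\ell+o(1))$ and, for $i<i'$, $2K(\theta_i-\theta_{i'})\asymp e^{\tau-i\ell}\ge e^{t_0}$. Confining either one confines $\ell$ to a bounded interval.

Hence, in probability in $k$, $\sum_g\sum M^2\to0$ and, up to $O(\varepsilon)$,
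$$\sum_g\Big(\sum_mD_m\Big)^2\to2\int_0^\infty ye^{-y}\sum_{1\le i<x/y}e^{-2(x-iy)}\,dy=\alpha(x).$$
A jump $2\,\mathrm{Re}(\chi c)$ has second moment $2\,\mathbb E|c|^2+2\delta_{1\beta}\mathrm{Re}\,\mathbb Ec^2$. Summing over unoriented geodesics removes the factor $2$ and gives (5).

For every $k$, the retained jumps have second moment $O_\varepsilon(e^{-\ell})$. They are quadratic in independent variables uniform on $Q$ points, so hypercontractivity [14] bounds their fourth moments by $O_\varepsilon(e^{-2\ell})$. The sum of these fourth moments tends to zero. Expanding the logarithm of the characteristic function of the Poisson sum gives the Gaussian limit.

Finally we compute the mean. It vanishes for $\beta=2$. For $\beta=1$ only even $j$ contribute, so $\lambda\lesssim e^{-\ell_g}$. In (10), only cells lying in translates of one interval contribute to $\mathbb Ec_{p,j}$.

Non-singular pairs with $|w-\ell/2|>3$ have $|\theta|\gtrsim1$. Repeated integration by parts in $\xi$ bounds their total energy average by $O(\lambda\ell^2/K)$. By (15) and (11), the same bound covers the singular pairs and the pieces with $w$ near $\ell/2$. These errors sum to $O(A^2/K)\to0$.

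What remains is $\rho D_{j/2}$, which is $O(\lambda\gamma P)$ and has phase $\theta_+(\ell/2)=0$. By Lemma 2(iii), only $r=1$, $j=2$ survives, and lengths with $\gamma\ell_g\notin[\varepsilon,1/\varepsilon]$ contribute $O(\varepsilon)$. For the others, outside a set of vanishing weight, the formula for $D_m$ gives $D_1=\gamma\ell_ge^{-\ell_g}(e^{-x}+o(1))$. Lemma 2(iv) then yields (4). ∎

In summary, the Landauer conductance of a hyperbolic cavity has an expansion over closed geodesics. It converges absolutely when $\delta<\frac12$, and for random covers with random fluxes it gives the limiting law at any opening. Under (H1) and (H2) it yields the circular-ensemble constants for $\log\tau_D\ll\tau_E\ll\tau_D$, the exponential loss of weak localization, and an excess variance $\alpha(x)/8\beta$ for two equal leads.

The degree of the cover was always sent to infinity first, so we prove nothing about few modes or about a single weakly open cavity. The coherence behind $\alpha$ uses constant curvature. We expect that term to disappear in a generic billiard, leaving the prediction of Ref. [6], but this remains unproved.
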